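# Batch Size Limits for Hyperparameter Learning with Conditional Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperparameters of a conditional kernel mean embedding can be tuned on small random batches and then reused to fit the whole training set. We ask what the Gram matrices of such batches reveal about that final model. We consider its square loss and its normalized Rademacher complexity bound, at regularization $\lambda$ and batch size $b$. An average of batch statistics approximates these quantities on every training set precisely when $b\gtrsim\lambda^{-1/2}$, and its variance grows as $\exp(\Theta(1/(\lambda b)))$. With arbitrary processing the threshold falls to $b\asymp\lambda^{-1/3}$, and the number of batches grows as $\exp(\tilde\Theta(1/\sqrt{\lambda b}))$. The latter rate is attained by dividing two averaged determinants. Below the threshold, two training sets can have identical batch distributions although their full models have classification errors near $0$ and $1/3$. Up to logarithms, this also happens for Gaussian kernels, even when each batch is observed at all length scales.

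## 1 Introduction

Conditional mean embeddings (CMEs) represent conditional distributions in a reproducing kernel Hilbert space (RKHS) (Song et al., 2009). For categorical targets, Hsu et al. (2018) call them multiclass conditional embeddings (MCEs). They learn the hyperparameters by penalizing a cross entropy with a Rademacher complexity bound (RCB). Their algorithm scales because each update touches only the Gram matrix and labels of a random batch.

The RCB is not a sum over observations, so Hsu et al. justify batch updates by applying their risk bound to each batch. That argument concerns the embedding fitted to the batch. The embedding used for prediction is fitted to all the data with the same hyperparameters. One might hope to close this gap by correcting the batch objective, or by combining enough batches.

How small can batches be if they are to describe the full model, and how many are then needed? We answer this question in the worst case over training sets. Specifically, we: (1) show that the smallest usable batch size is $\Theta(\lambda^{-1/2})$ for averaged objectives and $\Theta(\lambda^{-1/3})$ for arbitrary estimators, (2) determine the exponential cost above each threshold, up to a constant in the first exponent and a factor $\sqrt{\log b}$ in the second, and (3) construct training sets on which batches cannot decide between two kernels whose classification errors differ by almost $1/3$. It follows that no method using polynomially many batches can take $b$ below $1/\lambda$ by more than a squared logarithm.

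## 2 Background and Related Work

### 2.1 Multiclass Conditional Embeddings

Let $P$ be the empirical distribution of a training set $\{x_i,y_i\}_{i=1}^n$ with $m$ classes. Write $\mathbf y$ for a one hot label and $\mathbf Y\in\{0,1\}^{n\times m}$ for the label matrix. Let $k$ be a kernel with Gram matrix $K$ and feature map $\phi$. After rescaling $k$ and $\lambda$ together, we assume $\sup_x k(x,x)=1$. The training features span a finite dimensional space, so we use matrix notation. With $\Sigma=\mathbb E_P[\phi\phi^T]$ and $G=\mathbb E_P[\phi\mathbf y^T]$, the MCE and its RCB are

$$\mathbf f(x)=\mathbf Y^T(K+n\lambda I)^{-1}\mathbf k(x)=W^T\phi(x),\qquad W=(\Sigma+\lambda I)^{-1}G,\qquad r=\|W\|_{HS}.$$

The MCE is a ridge regressor (Grünewälder et al., 2012). We study the two terms of its objective,

$$R:=\mathbb E_P\|\mathbf y-\mathbf f(X)\|^2,\qquad S:=\lambda r^2 .$$

Both lie in $[0,1]$. Their sum $\lambda\operatorname{tr}(\mathbf Y^T(K+n\lambda I)^{-1}\mathbf Y)$ is also, up to scale, the data fit term of a Gaussian process marginal likelihood.

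### 2.2 Learning from Batches

Chen et al. (2021) analyze batch gradients for the variance parameters of a well specified Gaussian process. Potapczynski et al. (2021) and Shoham and Avron (2025) remove the bias of stochastic training, using the full kernel matrix or explicit features respectively. Cesa-Bianchi et al. (2015) and Fernández et al. (2019) prove polynomial lower bounds on the number of kernel entries needed to compute a predictor. We instead limit the batch size and allow any number of batches. To our knowledge, neither the thresholds nor the trade-offs in this setting were known.

### 2.3 Moments and Determinants

Closest in aim are Kong and Valiant (2018), who estimate the loss of the best linear predictor by applying polynomial approximation to unbiased moment estimates. Our averaged objective follows this plan. Its analysis parallels degree versus weight trade-offs for Boolean functions (Servedio et al., 2012; Bogdanov and Williamson, 2017).

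To do better than averaging, we use random matrices whose minors commute with expectation. This idea is due to Dereziński and Mahoney (2019) and Dereziński et al. (2020), who treat Poisson sums of rank one matrices and prove closure under independent products. We use a Poisson product of contractions, and extract powers of its mean from a characteristic polynomial.

Our cube root upper bound adapts the treatment of outlying eigenvalues in conjugate gradients (Axelsson and Lindskog, 1986; Spielman and Woo, 2009). Our hard instance builds on the chain quadratic of Nesterov (2004). Jin et al. (2023) use locally indistinguishable graphs to prove exponential lower bounds for estimating spectra from random walks.

## 3 Batch Estimators

A *batch* consists of $b$ independent draws from $P$. The learner observes their labels and their Gram matrix. Kernel values between different batches are not available, as in the algorithm of Hsu et al. (2018). Memory, computation and randomization are unrestricted.

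Fix an accuracy $\varepsilon\in(0,1/20]$. We measure two costs.

- $V(\lambda,b)$ is the smallest worst case second moment of a statistic of one batch whose mean is within $\varepsilon$ of $(R,S)$ in each coordinate. It governs methods that average a batch objective, as stochastic gradient methods do.
- $B(\lambda,b)$ is the smallest number of independent batches from which some estimator finds both $R$ and $S$ within $\varepsilon$, with probability at least $2/3$.

Each guarantee must hold for all training sets and kernels, and a cost is infinite if its guarantee is unattainable. Throughout, $\lambda\le\lambda_0$ and $b\le1/\lambda$. The positive constants $c,C,\lambda_0$ depend only on $\varepsilon$, and $c,C$ may change between occurrences.

Both targets are spectral averages. Let $K/n$ have eigenvalues $t_j$ and orthonormal eigenvectors $u_j$, and put $\nu=\frac1n\sum_j\|\mathbf Y^Tu_j\|^2\delta_{t_j}$. This is a probability measure, and $\sum_jt_j\le1$. With $\psi(t)=\lambda/(\lambda+t)$, diagonalization gives

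$$R=\int\psi^2\,d\nu,\qquad S=\int(\psi-\psi^2)\,d\nu,\qquad \operatorname{tr}\big(G^T\zeta(\Sigma)G\big)=\int t\,\zeta(t)\,d\nu \tag{1}$$

for any function $\zeta$. Our estimators access $\nu$ through the least mean squares recursion on batch points,

$$W_0=0,\qquad W_j=(I-\phi_j\phi_j^T)W_{j-1}+\phi_j\mathbf y_j^T. \tag{2}$$

## 4 Hyperparameter Learning with Small Batches

We first ask whether the full objective can be approximated by an average over batches. All proofs are in the appendices.

**Theorem 1 (Averaged Batch Objectives).** *If $b\le c\lambda^{-1/2}$, then $V(\lambda,b)=\infty$. If $b\ge C\lambda^{-1/2}$, then*

$$c\exp\Big(\frac{c}{\lambda b}\Big)\le V(\lambda,b)\le b^2\exp\Big(\frac{C}{\lambda b}\Big).$$

*The lower bounds hold for $R$ and $S$ separately, even for statistics that see the raw inputs.*

In particular, the values of $R$ and $S$ obtained by fitting an MCE to one batch are bounded, so they require $b\gtrsim1/\lambda$. The next result applies to every way of processing batches.

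**Theorem 2 (Indistinguishable Training Sets).** *Consider either the affine kernel $(1+x^Tx')/2$ on the unit ball, with $\bar\lambda=\lambda$, or the Gaussian kernel $e^{-\|x-x'\|^2/2}$, with $\bar\lambda=\lambda\log^3(1/\lambda)$. For every $b$, there are two binary training sets $P_+,P_-$ with the same inputs, in a suitable dimension, whose MCEs have the following values to within $1/200$.*

| | $R$ | $S$ | Classification error | Cross entropy clipped to $[e^{-1},1]$ |
|---|---|---|---|---|
| $P_+$ | $1/8$ | $1/8$ | $0$ | $\log\frac43$ |
| $P_-$ | $11/24$ | $1/72$ | $1/3$ | $\frac23\log\frac{12}7+\frac13\log\frac{12}5$ |

*The laws of an observed batch under $P_+$ and $P_-$ are within $3\exp(-c/\sqrt{\bar\lambda b})$ in total variation, and they coincide if $b\le c\bar\lambda^{-1/3}$. This remains true if the learner sees the batch Gram matrix of every Gaussian kernel with coordinatewise length scales.*

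The two RCBs differ by a factor of about three. Both the cube root and the square root in Theorem 2 turn out to be optimal.

**Theorem 3 (Smallest Usable Batch Size).** *If $b\le c\lambda^{-1/3}$, then $B(\lambda,b)=\infty$. If $b\ge C\lambda^{-1/3}$, then $B(\lambda,b)\le\exp(C\lambda^{-1/3}\log(1/\lambda))$.*

**Theorem 4 (Number of Batches).** *If $b\ge C(\lambda^{-1}\log\lambda^{-1})^{1/3}$, then*

$$c\exp\Big(c\sqrt{\frac1{\lambda b}}\Big)\le B(\lambda,b)\le b^2\exp\Big(C\sqrt{\frac{\log b}{\lambda b}}\Big).$$

The upper bound rests on the following observation. A product $F$ of a Poisson$(s)$ number of factors $I-\phi_i\phi_i^T$ is an unbiased estimate of $e^{-s\Sigma}$. One batch permits only $s\lesssim b$, whereas $R$ and $S$ depend on times of order $1/\lambda$. We cannot multiply estimates from different batches, because their relative orientation is not observed. However, the characteristic polynomial of $F$ is also unbiased. It needs no orientation, and it encodes the powers of $e^{-s\Sigma}$.

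Write $\Psi(a)=\int e^{-at}d\nu$ and $\mu_l(u)=\int(1-e^{-st})^l(1-e^{-ut})\,d\nu$. The binomial theorem gives

$$\Psi(ls)-\Psi(ls+u)=\sum_{j=0}^l\binom lj(-1)^j\mu_j(u). \tag{3}$$

**Algorithm 1: Determinantal Estimation of $R$ and $S$**

1. Set $s=b/32$ and $h=\varepsilon b/(16\log b)$. Take the degree $d$ and polynomials $p_R,p_S$ from Lemma 5.
2. For each $u\in\{s\}\cup\{lh \bmod s:0\le l\le d\}$ and each batch, draw independent $N\sim\mathrm{Poisson}(s)$ and $N'\sim\mathrm{Poisson}(u)$. If $N+N'\ge b$, set $\Delta=E=0$ and skip step 3.
3. Form $F=\prod_{i\le N}(I-\phi_i\phi_i^T)$ from the first $N$ points and $W_{N'}$ from the next $N'$. Let $(\xi,\mathbf y)$ be the feature and label of one further point. With $A=I-F$, compute the polynomials
$$\Delta(z)=\det(I+zA),\qquad E(z)=\xi^T\operatorname{adj}(I+zA)\,W_{N'}\mathbf y .$$
4. Average over batches to obtain $\hat\Delta,\hat E$. Define $\hat\mu_l(u)$ by $\hat E(z)/\hat\Delta(z)=\sum_l(-z)^l\hat\mu_l(u)$.
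5. Obtain $\hat\Psi(lh)$ for $l\le d$ by telescoping (3) from $\Psi(0)=1$.
6. Output $p_R$ and $p_S$ with each monomial $z^l$ replaced by $\hat\Psi(lh)$.

The matrix $A$ maps into the span of the batch features and vanishes on its orthogonal complement. Hence step 3 can be carried out using any factorization of the batch Gram matrix.

### 4.1 Extensions

*Choosing between kernels.* Estimating a loss could be harder than comparing two candidates, but the same obstruction applies. There are two kernels and two training sets such that the better kernel has classification error near $0$, the worse has error near $1/3$, and their roles are exchanged between the sets. The observed batches, under both kernels jointly, obey the bounds of Theorem 2 (Appendix C.3). Conversely, by taking medians, $O(B(\lambda,b)\log M)$ batches select a $2\varepsilon$-minimizer of $R$ among $M\ge2$ kernels with probability at least $2/3$.

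*Sampling without replacement.* Theorems 2–4 also hold when each batch is a uniformly random subset and $n\ge b$ is known. The coupling and union bound of Appendix C.2 are unchanged. For the upper bounds, draw $b$ indices independently from $\{1,\dots,n\}$ and assign distinct batch points to the distinct indices. This simulates sampling with replacement.

## 5 Examples

*A chain of rare points.* The sets in Theorem 2 contain two groups of informative points, joined by a chain of $L$ rare groups. The rare points force neighbouring coordinates of the fitted model to agree. The two ends then cooperate under $P_+$ and conflict under $P_-$. If a batch misses a single link, a reflection exchanges the two cases without changing its Gram matrix. The chain is rigid once its total mass is of order $\lambda L^3$. Requiring this mass to be small gives $L\lesssim\lambda^{-1/3}$, and requiring each link to be often missed gives $L\lesssim(\lambda b)^{-1/2}$.

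*Moderate batches.* At $b=C\lambda^{-1/2}$, every averaged objective has worst case variance at least $\exp(c\lambda^{-1/2})$. Algorithm 1 needs only $\exp(\tilde O(\lambda^{-1/4}))$ batches.

*Polynomial budgets.* With polynomially many batches in $1/\lambda$, a batch size of order $1/(\lambda\log(1/\lambda))$ suffices, and one of order $1/(\lambda\log^2(1/\lambda))$ is necessary.

## 6 Conclusion and Future Work

Batch Gram matrices determine the square loss and normalized RCB of the full MCE once $b$ is of order $\lambda^{-1/3}$. Averaging recovers them from order $\lambda^{-1/2}$, and polynomial cost requires nearly $1/\lambda$. These are worst case statements, and they do not restrict methods that evaluate the kernel across batches. Two questions remain open. The exponents in Theorem 4 differ by $\sqrt{\log b}$. Also, our lower bounds cover cross entropy and classification error, but our upper bounds do not, since these losses are not spectral averages.

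## A Moment Estimators

### A.1 Polynomial Approximation

Write $\|p\|_1$ for the sum of the absolute coefficients of a power series. This norm is submultiplicative. The Chebyshev polynomials $T_\ell$ satisfy

$$T_\ell(1+2\gamma)\ge\tfrac12(1+2\sqrt\gamma)^\ell\ge\tfrac12e^{\ell\sqrt\gamma}\quad(0\le\gamma\le1),\qquad \|T_\ell\circ w\|_1\le(3\|w\|_1)^\ell\quad(\|w\|_1\ge1). \tag{4}$$

The second bound follows from their three term recurrence. We also use that $\gamma/(1+\gamma-z)$ has norm $1$ for every $\gamma>0$. Set $\eta=\varepsilon/16$.

**Lemma 5 (Approximation on a Coarse Time Grid).** *Let $0<\lambda h\le\eta$. There are polynomials $p_R,p_S$ of degree at most $d$ and norm at most $e^{Cd}$, where $1\le d\le C(\lambda h)^{-1/2}$, such that for every $\nu$,*

$$\Big|\int p_R(z(t))\,d\nu-R\Big|\le\frac\varepsilon2,\qquad\Big|\int p_S(z(t))\,d\nu-S\Big|\le\frac\varepsilon2 .$$

*Here $z(t)=e^{-ht}$, or $z(t)=(1-t)^h$ if $h$ is an integer.*

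*Proof.* Put $\gamma=\lambda h$, $\ell=\lceil\gamma^{-1/2}\log(2/\eta)\rceil$ and

$$p(z)=\frac{\gamma}{1+\gamma-z}\Big(1-\frac{T_\ell(2z-1)}{T_\ell(1+2\gamma)}\Big).$$

This is a polynomial of degree less than $\ell$. By (4), $\|p\|_1\le1+9^\ell$, and $p$ is within $\eta$ of $\gamma/(1+\gamma-z)$ on $[0,1]$.

Let $v=ht$ and $x=1-z(t)$. For either choice of $z$ we have $1-e^{-v}\le x\le v$. For $t>0$ this gives

$$0\le\frac\gamma{\gamma+x}-\psi(t)\le\gamma\Big(\frac1{1-e^{-v}}-\frac1v\Big)\le\gamma\le\eta,$$

and at $t=0$ the difference vanishes. Thus $|p(z(t))-\psi(t)|\le2\eta$ and $|p(z(t))^2-\psi(t)^2|\le5\eta$. Take $p_R=p^2$, $p_S=p-p^2$ and $d=2\ell$, and apply (1). ∎

**Lemma 6 (Batch Moments).** *For $j<b$, let $W_j$ be given by (2) and let $(\xi,\mathbf y)$ be one further batch point. Then $\|W_j\mathbf y\|\le j$. The statistic $Z_j=1-\xi^TW_j\mathbf y$ is computable from the observed batch, satisfies $|Z_j|\le j+1$, and has mean $\int(1-t)^jd\nu$.*

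*Proof.* Each $I-\phi_i\phi_i^T$ is a contraction, so each step of (2) increases a column norm by at most one. Expanding (2) expresses $Z_j$ through kernel values and labels. By independence, $\mathbb EW_j=\sum_{l<j}(I-\Sigma)^lG$. Hence (1) gives

$$\mathbb E[\xi^TW_j\mathbf y]=\operatorname{tr}(G^T\mathbb EW_j)=\int\big(1-(1-t)^j\big)\,d\nu.\qquad∎$$

### A.2 The Averaged Objective

*Proof of the upper bound in Theorem 1.* Take $h=\lfloor c_1\lambda b^2\rfloor$, where $c_1\le\eta$ is a small constant. Then $h\ge1$ when $b\ge C\lambda^{-1/2}$, and $\lambda h\le\eta$. Lemma 5 gives $d\le C/(\lambda b)$. It also gives $hd\le C\sqrt{h/\lambda}<b$, provided $c_1$ is small enough.

Replace $z^l$ by $Z_{lh}$ in $p_R$ and $p_S$. By Lemma 6, the resulting statistics have bias at most $\varepsilon/2$ and absolute value at most $be^{Cd}$. ∎

### A.3 The Cube Root Threshold

*Proof of the upper bound in Theorem 3.* Call a probability measure on $[0,1]$ *admissible* if it has finitely many atoms and their locations sum to at most one. The true measure $\nu$ is admissible. Put

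$$\mu=\lambda^{1/3},\qquad \ell=\lceil\lambda^{-1/3}\log(2/\eta)\rceil,\qquad d=2\ell+\lceil4/\mu\rceil,$$

so that $d<b$ when $b\ge C\lambda^{-1/3}$.

Average the statistics $Z_j$ for $j\le d$. By Chebyshev's inequality, $\lceil3(d+1)^3/\eta'^2\rceil$ batches estimate all their means within $\eta'$ with probability at least $2/3$. Output the integrals in (1) for any admissible $\nu'$ whose corresponding moments are within $\eta'$ of the estimates. On the successful event such a measure exists, and its moments are within $2\eta'$ of those of $\nu$.

The two measures together have at most $2/\mu$ atoms above $\mu$, say at $t_1,\dots,t_q$. Define

$$\rho(t)=T_\ell(1-2t/\mu)\prod_{i=1}^q(1-t/t_i),\qquad p(t)=\psi(t)\Big(1-\frac{\rho(t)}{\rho(-\lambda)}\Big).$$

On both supports $|\rho|\le1$, while $\rho(-\lambda)\ge1/\eta$ by (4). Thus $p$ is a polynomial of degree at most $d/2$ with $|p-\psi|\le\eta$ and $|p^2-\psi^2|\le3\eta$ on both supports.

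In the variable $z=1-t$, (4) gives $\|p\|_1\le1+(15/\mu)^{d/2}$. The errors in $R$ and $S$ are therefore at most $8\eta+4\eta'\|p\|_1\max(1,\|p\|_1)$. This is at most $\varepsilon$ for $\eta'=\exp(-C\lambda^{-1/3}\log(1/\lambda))$. ∎

## B Determinantal Estimators

We first analyze step 3 of Algorithm 1 with an unlimited supply of points, so that no truncation occurs. We then bound the effect of truncation and sampling.

**Lemma 7 (Expected Determinants).** *Without truncation, put $\bar A=I-e^{-s\Sigma}$ and $M(z)=\sum_{l\ge0}(-z)^l\mu_l(u)$. Then*

$$\mathbb E\Delta(z)=\bar\Delta(z):=\det(I+z\bar A),\qquad\mathbb EE(z)=\bar\Delta(z)M(z).$$

*Proof.* Let $H^{\wedge j}$ be the matrix of $j\times j$ minors of $H$. By the Cauchy–Binet formula, $H\mapsto H^{\wedge j}$ is multiplicative. Its derivative at the identity is a linear map $H\mapsto H^{[j]}$, and $(e^H)^{\wedge j}=e^{H^{[j]}}$.

Minors are affine along rank one perturbations, so $(I-\phi\phi^T)^{\wedge j}=I-(\phi\phi^T)^{[j]}$. Independence and the Poisson generating function give

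$$\mathbb EF^{\wedge j}=\mathbb E\big(I-\Sigma^{[j]}\big)^N=e^{-s\Sigma^{[j]}}=(e^{-s\Sigma})^{\wedge j}.$$

Every minor of $I+zA=(1+z)I-zF$ is a linear combination of minors of $F$, including the empty minor, with coefficients depending only on $z$. Therefore $\mathbb E\Delta=\bar\Delta$ and

$$\mathbb E\operatorname{adj}(I+zA)=\bar\Delta(z)\sum_{l\ge0}(-z)^l\bar A^l.$$

Next, $\mathbb EW_{N'}=\zeta(\Sigma)G$, where $t\zeta(t)=\mathbb E[1-(1-t)^{N'}]=1-e^{-ut}$. The objects $F$, $W_{N'}$ and $(\xi,\mathbf y)$ are independent. Hence the coefficient of $(-z)^l$ in $\mathbb EE/\bar\Delta$ is $\operatorname{tr}(G^T\bar A^l\zeta(\Sigma)G)$, which equals $\mu_l(u)$ by (1). ∎

We measure errors in the submultiplicative norm $\|\sum_la_lz^l\|_*=\sum_l|a_l|(4b)^{-l}$.

**Lemma 8 (Stability of the Ratio).** *For $u\le s=b/32$ and $B$ batches, let $\delta_u=\|\hat\Delta-\bar\Delta\|_*+\|\hat E-\bar\Delta M\|_*$. Then $\mathbb E\delta_u\le6b/\sqrt B+6e^{-b/2}$. If $\delta_u\le1/4$, then $|\hat\mu_l(u)-\mu_l(u)|\le4\delta_u(4b)^l$ for all $l$.*

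*Proof.* As $F$ is a product of contractions, $\|A\|\le2$. Telescoping the product shows that $A$ has nuclear norm at most $N$. The absolute eigenvalues of $A$ therefore sum to at most $N$, so the $l$th coefficient of $\Delta$ has absolute value at most $N^l/l!$. Moreover,

$$E(z)=\Delta(z)\sum_l(-z)^l\xi^TA^lW_{N'}\mathbf y,\qquad\|W_{N'}\mathbf y\|\le N'.$$

With $N''=N+N'$, both $\Delta$ and $E$ are thus dominated coefficientwise by $(N''+1)e^{N''z}/(1-2z)$. The norm of this series is at most $2(N''+1)e^{N''/4}\le3e^{N''}$.

The variable $N''$ is Poisson with mean at most $b/16$. Truncation therefore changes each expectation in norm by at most

$$3\,\mathbb E[e^{N''};N''\ge b]\le3e^{-b}\exp\big((e^2-1)b/16\big)\le3e^{-b/2}.$$

After truncation, both polynomials are dominated by the fixed series $be^{bz}/(1-2z)$, whose norm is at most $3b$. Bounding the standard deviation of each coefficient shows that each average has expected sampling error at most $3b/\sqrt B$. This proves the first claim.

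Since $\bar A\succeq0$ and $\operatorname{tr}\bar A\le s$, we have $\|\bar\Delta-1\|_*\le e^{1/128}-1<1/4$. If $\delta_u\le1/4$, a Neumann series gives $\|1/\hat\Delta\|_*\le2$. Also $\|M\|_*\le2$, because $0\le\mu_l(u)\le1$. The identity

$$\frac{\hat E}{\hat\Delta}-M=\frac{(\hat E-\bar\Delta M)+(\bar\Delta-\hat\Delta)M}{\hat\Delta}$$

bounds the norm of the left side by $4\delta_u$. Reading off coefficients proves the second claim. ∎

*Proof of the upper bound in Theorem 4.* With $h=\varepsilon b/(16\log b)$, Lemma 5 applies and gives $d\le C\sqrt{\log b/(\lambda b)}$. Let $\delta_*$ be the maximum of $\delta_u$ over the at most $d+2$ values of $u$ used, and suppose $\delta_*\le1/4$.

By Lemma 8, the estimate of the difference in (3) has error at most $4\delta_*(1+4b)^l\le4\delta_*(5b)^l$. To reach a time $a\le dh$ we add these differences for $l\le\lfloor a/s\rfloor$. Thus each $\hat\Psi(lh)$ has error at most

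$$8\delta_*(5b)^{32dh/b}\le8\delta_*e^d.$$

By Lemma 5, the outputs have error at most $\varepsilon/2+\delta_*e^{C_1d}$ for a constant $C_1$.

Take $B=\lfloor b^2e^{C_2d}\rfloor$ with $C_2$ large. The hypothesis on $b$ ensures $b\ge C_2d$. Then $\mathbb E\delta_*\le C(d+2)e^{-C_2d/2}$. For $C_2$ large enough, Markov's inequality gives $\delta_*\le\frac\varepsilon2e^{-C_1d}\le1/4$ with probability at least $2/3$. ∎

## C Lower Bounds

We use two classes $Y\in\{-1,1\}$. Let $g_0$ and $g$ be the ridge fits of the constant $1$ and of $Y$. By linearity, $f_y=(g_0+yg)/2$, so

$$R=\tfrac12\mathbb E(1-g_0)^2+\tfrac12\mathbb E(Y-g)^2,\qquad S=\tfrac\lambda2\big(\|g_0\|^2+\|g\|^2\big). \tag{5}$$

Any finitely supported distribution with rational probabilities is the empirical distribution of a training set.

### C.1 Averaged Objectives

We use two classical facts. A. Markov's inequality states that a polynomial of degree $d$ satisfies $\max|p'|\le(2d^2/a)\max|p|$ on $[0,a]$. Also, a function that is analytic and bounded by $H$ inside the Bernstein ellipse of parameter $2$ around an interval is approximated on that interval within $2H2^{-d}$ by a polynomial of degree $d$ (Trefethen, 2013, Theorem 8.2).

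*Proof of the lower bounds in Theorem 1.* Use the kernel $xx'$ on $[-1,1]$. Under $P_\pi$, let $Y$ be uniform. With probability $1-\pi$ set $X=\sqrt\lambda\,Y$, and otherwise let $X$ be an independent uniform sign. Then $g_0=0$ and $g(x)=ux/\sqrt\lambda$, where

$$u=\frac{(1-\pi)\lambda}{(2-\pi)\lambda+\pi},\qquad S=\frac{u^2}2,\qquad R+S=1-\frac{(1-\pi)u}2 .$$

At $\pi=0$ we have $(R,S)=(5/8,1/8)$. At $\pi_1=100\lambda$ we have $R\ge0.99$ and $S\le10^{-4}$.

Let $U$ estimate either target with bias at most $1/20$ and second moment at most $V<\infty$. By conditioning on the batch, we may assume that $U$ is not randomized. Then $p(\pi)=\mathbb E_\pi U$ is a polynomial of degree at most $b$. The bias and moment bounds extend from rational $\pi$ to $[0,1]$ by continuity. Hence $|p|\le2$ there, and $|p(\pi_1)-p(0)|\ge1/50$. Markov's inequality gives $1/50\le400\lambda b^2$, which proves the first assertion.

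Put $\Lambda=\log(V+3)\ge1$ and $a=\Lambda/b$. We claim that $\Lambda\ge c/(\lambda b)$. This is immediate if $\lambda b\ge1/100$. If $a>1/2$, it follows from $\lambda b^2\ge c$. In the remaining case, $\pi_1\le a\le1/2$.

Let $N$ count the batch points with $|X|=1$. For complex $z$,

$$p(z)=\mathbb E_a\Big[U\Big(\frac za\Big)^{N}\Big(\frac{1-z}{1-a}\Big)^{b-N}\Big],\qquad\text{so}\qquad|p(z)|^2\le V\Big(1+\frac{|z-a|^2}{a(1-a)}\Big)^b$$

by the Cauchy–Schwarz inequality. On the disc $|z-a|\le2a$, the last bound is at most $Ve^{8ab}\le e^{9\Lambda}$. This disc contains the Bernstein ellipse of parameter $2$ around $[0,a]$. Therefore some polynomial of degree $d\le C\Lambda$ is within $1/200$ of $p$ on $[0,a]$. Applying Markov's inequality to it gives

$$\frac1{100}\le\pi_1\frac{6d^2}{a}\le C\lambda b\Lambda,$$

which proves the claim. Since also $V\ge p(0)^2\ge c$, we obtain $V\ge c\exp(c/(\lambda b))$. ∎

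### C.2 Indistinguishable Training Sets

Set $(\kappa,\ell)=(2,2)$ for the affine kernel and $(\kappa,\ell)=(1,\lceil\log(1/\lambda)\rceil)$ for the Gaussian kernel. In this section $\bar\lambda=\lambda\ell^3$, which agrees with Theorem 2 up to a constant factor.

Let $\Gamma$ be a large absolute constant, and let $L\ge1$ be an integer with $2\Gamma^2\bar\lambda L^3\le1$. Choose

$$\beta^2=\kappa\lambda(L+1),\qquad\delta\in[\Gamma\bar\lambda L^3,\,2\Gamma\bar\lambda L^3]\cap\mathbb Q .$$

Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$, and put $v_i=(e_{i-1}-e_i)/\sqrt2$. For $\sigma=\pm1$, define $P_\sigma$ by taking $Y$ uniform and

$$X=\begin{cases}\beta Ye_0&\text{with probability }2(1-\delta)/3,\\ \sigma\beta Ye_L&\text{with probability }(1-\delta)/3,\\ \tau v_i&\text{with probability }\delta.\end{cases}$$

In the last case $i$ is uniform on $\{1,\dots,L\}$ and $\tau$ is uniform on the $\ell$ zeros of $T_\ell$, independently of each other and of $Y$. We call the first two cases *anchors* and the last *link $i$*. The law of $X$ does not depend on $\sigma$.

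Below, $o(1)$ tends to zero as $\Gamma\to\infty$, uniformly over the permitted $\lambda$ and $L$. In particular $\lambda$, $\beta$, $\delta$ and $\lambda L^3$ are all $o(1)$.

**Lemma 9 (Rigidity of the Chain).** *Put $u_\sigma=(2+\sigma)/6$. Under $P_\sigma$,*

$$g(\beta e_0)=u_\sigma+o(1),\quad g(\beta e_L)=u_\sigma+o(1),\quad S=\frac{u_\sigma^2}{2}+o(1),\quad R=\frac{1-3u_\sigma^2}2+o(1),$$

*and $g_0=1+o(1)$ at the anchors.*

*Proof.* Compare $g_0$ with the function $1$ in the affine case and with $e^{-\|x\|^2/2}$ in the Gaussian case. This gives

$$\mathbb E(1-g_0)^2+\lambda\|g_0\|^2\le\delta+\beta^4+2\lambda=o(1). \tag{6}$$

Each anchor point has mass bounded below, so the claim about $g_0$ follows.

The distribution is invariant under $(X,Y)\mapsto(-X,-Y)$, so the unique minimizer $g$ is odd. Write $a_0=g(\beta e_0)$ and $a_L=g(\beta e_L)$, and let $\rho_i$ be the root mean square of $g$ on link $i$. The ridge objective is

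$$\mathcal J(g)=(1-\delta)\Big[\tfrac23(1-a_0)^2+\tfrac13(1-\sigma a_L)^2\Big]+\delta+\frac\delta L\sum_i\rho_i^2+\lambda\|g\|^2 .$$

Since $\mathcal J(g)\le\mathcal J(0)=1$, the values $a_0,a_L$ are bounded, $\|g\|\le\lambda^{-1/2}$, and $\sum_i\rho_i\le L/\sqrt\delta$.

Let $w=\nabla g(0)$. We claim that

$$\|g\|^2\ge\kappa\|w\|^2,\qquad a_j=\beta w_j+o(1)\ \ (j=0,L),\qquad|w^Tv_i|\le2\ell^{3/2}(\rho_i+1). \tag{7}$$

For the affine kernel these are immediate, since $g(x)=w^Tx$ and $\|g\|^2=2\|w\|^2$.

For the Gaussian kernel, the functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the RKHS (Steinwart et al., 2006). This gives the first claim. Restriction to a line does not increase the RKHS norm, so for every unit vector $v$,

$$g(tv)=e^{-t^2/2}\sum_{j\text{ odd}}\frac{c_jt^j}{\sqrt{j!}},\qquad\sum_jc_j^2\le\frac1\lambda,\qquad c_1=w^Tv.$$

Hence $|a_j-\beta w_j|\le\beta^3\lambda^{-1/2}=\lambda(L+1)^{3/2}=o(1)$, which is the second claim.

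For the third, take $v=v_i$ and let $q$ be the part of the sum with $j<\ell$. For large $\Gamma$ we have $\ell!\ge e^\ell\ge1/\lambda$, so the omitted part is at most $\sqrt2$ on $[-1,1]$. Thus $q$ has root mean square at most $2(\rho_i+1)$ on the zeros of $T_\ell$. Write $q=\sum_{j<\ell}q_jT_j$. By discrete orthogonality, its mean square on these zeros is $q_0^2+\frac12\sum_{j\ge1}q_j^2$. Since $|T_j'(0)|\le j$, the Cauchy–Schwarz inequality gives $|c_1|=|q'(0)|\le2\ell^{3/2}(\rho_i+1)$. This proves (7).

Summing (7) along the chain gives

$$\max_j\beta|w_j-w_0|\le C\beta\ell^{3/2}L/\sqrt\delta\le C\Gamma^{-1/2}.$$

It follows that $a_L=a_0+o(1)$ and

$$\lambda\|g\|^2\ge\frac1{L+1}\sum_j(\beta w_j)^2\ge a_0^2-o(1). \tag{8}$$

Now use the identity

$$\tfrac23(1-a)^2+\tfrac13(1-\sigma a)^2+a^2=1-2u_\sigma^2+2(a-u_\sigma)^2$$

to obtain

$$\mathcal J(g)\ge1-2u_\sigma^2+2(a_0-u_\sigma)^2+\big(\lambda\|g\|^2-a_0^2\big)-o(1). \tag{9}$$

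For an upper bound, consider $\tilde g(x)=(u_\sigma/\beta)\sum_jx_j$, multiplied by $e^{-\|x\|^2/2}$ in the Gaussian case. It vanishes on every link, equals $u_\sigma+o(1)$ at $\beta e_0$ and $\beta e_L$, and has $\lambda\|\tilde g\|^2=u_\sigma^2$. Therefore $\mathcal J(g)\le1-2u_\sigma^2+o(1)$.

Together with (8) and (9), this forces $a_0=u_\sigma+o(1)$, $\lambda\|g\|^2=u_\sigma^2+o(1)$ and $\mathcal J(g)=1-2u_\sigma^2+o(1)$. The values of $R$ and $S$ follow from (5) and (6). ∎

**Lemma 10 (A Missing Link Hides the Sign).** *The laws of an observed batch under $P_+$ and $P_-$ coincide if $b<L$. In general, their total variation distance is at most $(b\delta/L)^L$.*

*Proof.* Condition on which anchor or link each batch point comes from. These choices have the same law under both distributions. Suppose link $i$ is absent, and negate coordinates $i,\dots,L$ of every input.

This reflection fixes $e_0$ and each $v_j$ with $j<i$. It negates $e_L$ and each $v_j$ with $j>i$. Because $\tau$ is symmetric and independent of the label, it maps the conditional law of the batch under $P_+$ to that under $P_-$. It preserves labels, inner products and all absolute coordinate differences, and hence every observed Gram matrix.

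The observations can therefore be coupled to agree unless all $L$ links occur. That event is impossible if $b<L$. In general, a union bound over the positions of one point from each link bounds its probability by $b^L(\delta/L)^L$. ∎

*Proof of Theorem 2.* Lemma 9 gives the limiting values of $R$ and $S$. The predicted class is the sign of $g$, so only the second anchor under $P_-$ is misclassified, apart from links. The probability assigned to the correct label tends to $3/4$ at both anchors under $P_+$. Under $P_-$ it tends to $7/12$ and $5/12$. These values exceed $e^{-1}$, and the links contribute at most $\delta$ to either loss. Fix $\Gamma$ so that all entries of the table are accurate within $1/200$.

Let $L_1=\lfloor(2\Gamma^2\bar\lambda)^{-1/3}\rfloor$, which is at least one for small $\lambda_0$. If $b<L_1$, take $L=L_1$, and the laws coincide.

Otherwise put $x=(4\Gamma)^{-1}(\bar\lambda b)^{-1/2}$. Since $1/\bar\lambda\le16\Gamma^2L_1^3$ and $b\ge L_1$, we have $x\le L_1$. If $x<1$, take $L=1$, and the total variation bound is trivial. If $x\ge1$, take $L=\lfloor x\rfloor$. Then

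$$b\delta/L\le2\Gamma\bar\lambda bL^2\le1/(8\Gamma)\le e^{-1},$$

and Lemma 10 gives the bound $e^{-L}\le3e^{-x}$. ∎

*Proof of the lower bounds in Theorems 3 and 4.* Use the affine kernel. The two values of either target differ by more than $1/10\ge2\varepsilon$. A successful estimator therefore distinguishes $P_+$ from $P_-$ with probability at least $2/3$. This requires total variation distance at least $1/3$ between the laws of its $B$ batches. That distance is zero if $b\le c\lambda^{-1/3}$, and it is always at most $3B\exp(-c/\sqrt{\lambda b})$. ∎

### C.3 Choosing Between Kernels

Given $(X,Y)\sim P_\sigma$, let $X'=-X$ at the second anchor and $X'=X$ elsewhere. Then $(X',Y)\sim P_{-\sigma}$. Use $(X,X')$ as the input, and let the two candidate kernels read the first and second block respectively.

By Lemma 9, the first candidate has classification error near $0$ when $\sigma=1$ and near $1/3$ when $\sigma=-1$. For the second candidate these values are exchanged. Applying the reflection of Lemma 10 to both blocks couples the two Gram matrices and the labels simultaneously.

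Hence choosing the better candidate with probability at least $2/3$ on both training sets requires at least $\frac19\exp(c/\sqrt{\bar\lambda b})$ batches. If $b\le c\bar\lambda^{-1/3}$, no number of batches suffices. ∎
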